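# Best Achievable Precision of ReLU-Networks under Single-Neuron Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

No ReLU network encoding $\max(x,y)$ is analyzed exactly by the triangle relaxation, the tightest single-neuron relaxation. This leaves open how large the unavoidable error is and which functions incur it. We answer both questions for every continuous piecewise linear (CPWL) function in every dimension. We define the *barrier* of a function as the infimum, over all networks encoding it, of the worst error of the computed upper bound per unit of box width. We show that: (i) the barrier is given by a geometric formula that does not mention networks, (ii) every function has an encoding whose error is essentially at most its own variation on the box, and the barrier of the maximum of $d$ numbers is exactly $1-1/d$, (iii) a convex function has barrier zero exactly when its subdifferentials have least elements, which for monotone convex functions means supermodularity, and (iv) the obstruction behind $\max(x,y)$ is the only source of a positive barrier in two dimensions, but not in three.

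**Table 1:** Does the barrier vanish whenever no two adjacent linear pieces obstruct it (Definition 4)? M: monotone, C: convex, MC: both.

| Domain | CPWL | M-CPWL | C-CPWL | MC-CPWL |
|---|---|---|---|---|
| $\mathbb R^2$ | ✓ | ✓ | ✓ | ✓ |
| $\mathbb R^d$, $d\ge3$ | ✗ | ✗ | ✗ | ✓ |

## 1 Introduction

Scalable certification methods bound a neural network on an input box by replacing each ReLU with a convex set. The result depends on the network and not only on the function it encodes, so a loose bound can often be repaired by encoding the same function differently. Baader et al. (2024) proved that such repairs have a limit: every encoding of $\max(x,y)$ is analyzed imprecisely on some box, even by the triangle relaxation $\Delta$.

Their theorem does not say whether the limit is mild or severe. The usual binary tree for the maximum of $d=2^k$ numbers receives the upper bound $(3/2)^k\approx d^{0.58}$ on $[0,1]^d$, where the true maximum is $1$. Part of this error is forced by the function, and part is due to the tree. We therefore ask:

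> *For a given function, how much relaxation error remains under the best choice of network?*

**This Work: The Barrier of a Function** A certificate uses one bound, so we study upper bounds and obtain lower bounds by negation. The obstruction occurs on arbitrarily small boxes, so we measure error relative to box width. We write $\beta(f)$ for the optimal worst-case ratio.

**Key Results on General Functions**

- The barrier $\beta(f)$ is determined by the concave envelopes of $f$ over a box together with one additional point (Theorem 5).
- Every $f$ has an encoding whose error on each box $B$ is at most $\max_Bf-\min_Bf$, plus an arbitrarily small multiple of the width (Corollary 10).
- The maximum of $d$ numbers has barrier $1-1/d$, so the preceding bound is sharp (Corollary 11).

**Key Results on Functions with Zero Barrier**

- We give explicit criteria for $\beta(f)=0$ for all convex and all bivariate functions (Theorems 12 and 14).
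- In three dimensions, we find a convex and a monotone function that no network expresses precisely, although all pairs of adjacent pieces are harmless (Theorem 15).
- For monotone convex functions that are bivariate or generic, we characterize precise expressivity in the original, two-sided sense. It is equivalent to supermodularity, and interval bounds already achieve it (Theorem 16).

**Implications for Certified Training** The growth of relaxation error with depth and dimension can always be removed by changing the encoding. What remains is a local quantity of the target function. Our networks may be very large, so these are statements about expressivity, not efficiency.

## 2 Background on Convex Relaxations

We fix notation, recall the relaxation, and then introduce the quantities we study.

**Notation** The domain $X\subset\mathbb R^d$ is a compact box with nonempty interior. Distances are measured in $\ell_\infty$. For a box $B$, we write $w(B)$ for its longest side and $\operatorname{osc}_Bf=\max_Bf-\min_Bf$. We set $t^+=\operatorname{ReLU}(t)$ and $\operatorname{clip}(t,a,b)=\min(\max(t,a),b)$. Monotone means nondecreasing in every coordinate.

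A function $f\colon X\to\mathbb R$ is CPWL if it is affine on each closed cell of a finite polyhedral complex subdividing $X$. A *crease* is a common facet of two $d$-dimensional cells with different gradients. It is *convex* if $f$ is locally the maximum of the two pieces.

### 2.1 The Triangle Relaxation

A network has neurons $y_j=\operatorname{ReLU}(v_j)$ for $j=1,\dots,N$, where $v_j$ is affine in $(x,y_1,\dots,y_{j-1})$. Its output $h$ is affine in $(x,y)$. It *encodes* $f$ if $h=f$ on $X$.

We use the linear programming form of $\Delta$ with optimal intermediate bounds (Ehlers, 2017; Salman et al., 2019). Start from $P_0=B$. If $[l_j,u_j]$ is the range of $v_j$ on $P_{j-1}$, then $P_j$ adds the variable $y_j$ and the constraint
$$(v_j,y_j)\in\operatorname{conv}\{(t,t^+):l_j\le t\le u_j\}.$$
The computed upper bound is $\overline h(B)=\max_{P_N}h$. Interval bound propagation (IBP) and DeepPoly are no tighter, so our impossibility results cover them too.

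Every point of $P_{j-1}$ extends to a point of $P_j$. Hence a subnetwork has the same bounds inside a larger network as on its own. We use three rules that follow from the constraints.

- **(R1)** The upper bound of a nonnegative combination is at most the same combination of the upper bounds.
- **(R2)** The network $\min(\varphi,\psi):=\varphi-\operatorname{ReLU}(\varphi-\psi)$ is at most $\varphi$ and at most $\psi$ at every point of the relaxation.
- **(R3)** If $\varphi$ has relaxed range $[l,u]$, then $\operatorname{ReLU}(\varphi)$ stays in $[0,u^+]$, and $|\varphi|:=2\operatorname{ReLU}(\varphi)-\varphi$ is at most $\max(|l|,|u|)$.

### 2.2 Definitions

Following Baader et al. (2024), $f$ is $\Delta$-*expressible* if a single encoding has exact upper and lower $\Delta$-bounds on all boxes. IBP-expressibility is defined likewise.

**Definition 1 (Barrier).** The barrier of a CPWL function $f$ is
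$$\beta(f)=\inf_{h\text{ encodes }f}\ \sup_{B\subseteq X,\ w(B)>0}\frac{\overline h(B)-\max_Bf}{w(B)}.$$

The barrier for lower bounds is $\beta(-f)$. A $\Delta$-expressible function has $\beta(f)=\beta(-f)=0$.

**Definition 2 (Apex).** Let $p\in X$, and let $B\subseteq X$ be a box with nonempty interior. We call $(p,B)$ an *apex pair* if $f$ is affine on every segment from $p$ to a point of $B$. Its *apex bound* is
$$\Gamma(p,B)=\max\Big\{\sum_i\lambda_if(x^i):\ x^i\in B\cup\{p\},\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix^i\in B\Big\}.$$

The apex $p$ need not lie in $B$. For $0<t\le1$, the box $B_t=p+t(B-p)$ also has apex $p$. Passing from $B$ to $B_t$ multiplies $\Gamma-\max f$, the width and the oscillation by $t$.

**Definition 3 (Least Element).** We write $u\sqsubseteq v$ if each $u_i$ lies between $0$ and $v_i$, or equivalently, if $u_i(v_i-u_i)\ge0$ for all $i$. A *least element* of $P\subset\mathbb R^d$ is a point $u\in P$ with $u\sqsubseteq v$ for all $v\in P$. It is unique if it exists.

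**Definition 4 (Crease Test).** A crease *passes the test* if the segment between its two gradients has a least element.

The crease of $\max(x,y)$ fails the test. Those of $|x|+y$ and $\operatorname{ReLU}(x-y)$ pass.

## 3 Related Work

We summarize the closest results and the ideas we borrow.

**Expressivity with Single-Neuron Relaxations** Baader et al. (2020) and Wang et al. (2022) approximate continuous functions by networks with a small additive IBP error. Such a guarantee says little on very small boxes. Mirman et al. (2022) show that exact IBP analysis can be impossible even in one variable. Baader et al. (2024) give positive univariate results and prove that $\max(x,y)$ is not $\Delta$-expressible. We borrow their idea of shrinking the box until only the neurons that switch at one point can be unstable. To our knowledge, the optimal error over all encodings has not been determined before.

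**Multi-Neuron Relaxations** Mao et al. (2026) show that every CPWL function has an encoding that some multi-neuron relaxation bounds exactly. The barrier measures what is lost by keeping to single neurons.

**Monotone Networks** Bakaev et al. (2026) show that ReLU networks with nonnegative weights have isotonic gradients, which for convex CPWL functions amounts to supermodularity. They relate this property to the edges of the Newton polytope. They prove that it suffices for a representation with nonnegative weights in the homogeneous bivariate case, but not in three dimensions. Our Theorem 16 also uses the concave activation $\min(t,0)$, as Sartor et al. (2025) do for approximation. Its proof uses the level slicing of Baader et al. (2020).

**Other Tools** Measuring overestimation against box width, and treating an affine part separately from a remainder, are classical in interval analysis (Moore, 1966). The averaging in Lemma 7 resembles the shifting technique of Hochbaum and Maass (1985).

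## 4 The Barrier for General Functions

In this section, we prove our main result and derive two sharp constants from it. The longer proofs are deferred to App. A.

**Theorem 5 (Barrier Formula).** For every CPWL function $f\colon X\to\mathbb R$,
$$\beta(f)=\sup_{(p,B)\text{ apex pair}}\frac{\Gamma(p,B)-\max_Bf}{w(B)}.$$

We first show that no network beats the apex bound on small boxes. We then construct networks that approach the supremum on all boxes at once.

### 4.1 Lower Bound

Near $p$, every unstable neuron has input zero at $p$, and $(0,0)$ lies in every triangle. The relaxation therefore accepts mixtures that involve $p$, even when $p$ is outside the box.

**Lemma 6 (Apex Bound).** Let $h$ encode $f$ and let $(p,B)$ be an apex pair. Then $\overline h(B_t)\ge\Gamma(p,B_t)$ for all sufficiently small $t>0$.

*Proof.* Let $z(x)$ collect the input $x$ and all true activations at $x$. By induction over the neurons, the relaxation on $B_t$ shrinks to $z(p)$ as $t\to0$. For small $t$, therefore, $v_j(p)>0$ implies $l_j>0$, and $v_j(p)<0$ implies $u_j<0$.

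Take a combination attaining $\Gamma(p,B_t)$ and put $z=\sum_i\lambda_iz(x^i)$. Its input part lies in $B_t$. Suppose that $z$ satisfies the constraints of $P_{j-1}$, so that $v_j(z)\in[l_j,u_j]$.

- If $l_j\ge0$, then $y_j=v_j$ at every $x^i$, including $p$. Hence this also holds at $z$.
- If $u_j\le0$, the same argument gives $y_j=0$ at $z$.
- If $l_j<0<u_j$, then $v_j(p)=0$. Every pair $(v_j(x^i),y_j(x^i))$ lies in the triangle, and so does their average.

Thus $z\in P_N$. The output at $z$ is $\sum_i\lambda_if(x^i)$. ∎

### 4.2 Upper Bound

By (R2), minima cost nothing for upper bounds. To handle maxima, note that two nonnegative signals with disjoint supports have maximum $|\varphi-\psi|$, which (R3) bounds without loss. We make the supports disjoint by cutting near a tie. We then average over many cuts, so that each input is damaged by at most one.

**Lemma 7 (Averaged Maximum).** Let $\varphi,\psi$ be networks with nonnegative values on $X$, and let $n>3$ be an integer. Define
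$$s_i=2n^2(\varphi-\psi)-2i(\varphi+\psi),\qquad m_i=\big|\operatorname{ReLU}(\min(\varphi,s_i))-\operatorname{ReLU}(\min(\psi,-s_i))\big|,$$
and $m=\frac1{n-3}\sum_{i=1}^nm_i$. Then $m\ge\max(\varphi,\psi)$ on $X$, and on every box,
$$\overline m(B)\le\tfrac n{n-3}\max\big(\overline\varphi(B),\overline\psi(B)\big).$$

*Proof.* By (R2) and (R3), the two ReLU terms in $m_i$ stay in $[0,\overline\varphi(B)]$ and $[0,\overline\psi(B)]$. The bound on $\overline m$ follows from (R3) and (R1).

Now fix an input with $S=\varphi+\psi>0$, and put $M=\max(\varphi,\psi)$. Consecutive $s_i$ differ by $2S$, so $|s_i|<S$ for at most one $i$. If $s_i\ge S$, then $m_i=\varphi=M$. If $s_i\le-S$, then $m_i=\psi$ and $\varphi-\psi\le S/n\le2M/n$. Hence $\sum_im_i\ge(n-1)(1-2/n)M\ge(n-3)M$. ∎

Iterating this construction gives a small multiplicative error for every nonnegative function.

**Lemma 8 (Multiplicative Precision).** For every CPWL function $g$ and $\eta>0$, there is a network $H$ with $H\ge g^+$ on $X$ and $\overline H(B)\le(1+\eta)\max_Bg^+$ on every box.

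This error is proportional to the value of $g$ rather than to $w(B)$. We therefore apply the lemma to $f-a$, where $a$ is affine and close to $f$ on $B$. By duality, the best choice of $a$ is controlled by apex bounds. By compactness, finitely many choices serve all boxes, and (R2) selects the best one. We state the result with a slightly more general error budget.

**Theorem 9 (Construction).** Let $b,c\ge0$ satisfy
$$\Gamma(p,B)\le\max_Bf+b\,w(B)+c\operatorname{osc}_Bf\quad\text{for all apex pairs.}\tag{1}$$
Then for every $\varepsilon>0$, some network $h$ encodes $f$ and satisfies
$$\overline h(B)\le\max_Bf+(b+\varepsilon)\,w(B)+c\operatorname{osc}_Bf\quad\text{for all boxes }B\subseteq X.$$

*Proof of Theorem 5.* Lemma 6 and the scaling of apex pairs give "$\ge$". Theorem 9 with $c=0$ gives "$\le$". ∎

### 4.3 Sharp Constants

View a combination in Definition 2 as weight $1-\lambda$ on $p$ and weight $\lambda$ on a random point $Z\in B$. Let $y\in B$ be its mean. Since $f$ is affine between $p$ and $\mathbb EZ$, the value of the combination is
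$$f(y)+\lambda\big(\mathbb Ef(Z)-f(\mathbb EZ)\big).\tag{2}$$
Thus (1) always holds with $b=0$ and $c=1$, which gives:

**Corollary 10 (Universal Precision).** For every CPWL function $f$ and $\varepsilon>0$, some encoding satisfies
$$\overline h(B)\le\max_Bf+\operatorname{osc}_Bf+\varepsilon\,w(B)\quad\text{on all boxes.}$$

The coefficient $1$ of the oscillation cannot be lowered uniformly in $d$. The next proof shows this, as it uses cubes on which oscillation and width agree.

**Corollary 11 (Maximum).** On $[0,1]^d$, the function $\max(x_1,\dots,x_d)$ has barrier $1-1/d$.

*Proof.* Take $p=(1,\dots,1)$ and $B=[0,r]^d$, and let $Z$ be uniform on $re_1,\dots,re_d$. For $\lambda=(1-r)/(1-r/d)$, the mean is $y=(r,\dots,r)$. Then (2) equals $r+\lambda r(1-1/d)$. Letting $r\to0$ proves the lower bound.

For the upper bound, take any box $B$ and random point $Z\in B$. Let $A_i$ be the event that $i$ is the first index maximizing $Z_i-\mathbb EZ_i$, and let $\pi_i$ be its probability. Then
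$$\mathbb E\max_iZ_i-\max_i\mathbb EZ_i\le\sum_i\operatorname{Cov}(Z_i,\mathbf 1_{A_i})\le w(B)\sum_i\pi_i(1-\pi_i)\le(1-\tfrac1d)\,w(B).$$
The claim follows from (2) and Theorem 5. ∎

## 5 Functions with Zero Barrier

We now turn the formula into conditions on gradients. All proofs are in App. B.

### 5.1 Convex Functions

A least subgradient is a linear part that can be removed without reversing the sign of any partial derivative. Its maximum on a box and the maximum of the remainder then add up without loss. For convex functions, this is the only way to avoid the barrier.

**Theorem 12 (Convex).** A convex CPWL function has $\beta(f)=0$ if and only if the subdifferential $\partial f(x)$ has a least element for every $x\in\operatorname{int}X$.

Recall that $f$ is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

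**Corollary 13 (Monotone Convex).** For a monotone convex CPWL function, the following are equivalent: $\beta(f)=0$; all creases pass the test; $f$ is supermodular.

### 5.2 Bivariate Functions

In the plane, it suffices to inspect two pieces at a time, without assuming convexity or monotonicity.

**Theorem 14 (Creases).** If $\beta(f)=0$, then every convex crease of $f$ passes the test. For $d=2$, the converse holds.

### 5.3 Obstructions beyond the Maximum

In three dimensions, several pieces can obstruct precision jointly. On $[0,1]^3$, let
$$f_C(x,y,z)=\max(x+y-z,\ x-y+z,\ -x+y+z).$$
On $[-1,0]^2\times[0,1]$, let
$$f_M(x,y,z)=-\sum_{k=5}^8\big(2z-(x+kz)^+-(y+kz)^+\big)^+-(-x-y-16z)^+.$$

**Theorem 15 (Higher Obstructions).** The function $f_C$ is convex and $f_M$ is monotone. All their creases, convex or not, pass the test. Both have positive barrier, so neither is $\Delta$-expressible.

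Adding unused coordinates extends the examples to every $d\ge3$. This completes Table 1.

### 5.4 Precise Analysis

A zero barrier concerns one bound and is only an infimum. For two families of monotone convex functions, we show that it implies exactness of both bounds in one network.

Call $f=\max_k(v_k\cdot x+b_k)$ *generic* if all entries of all $v_k$ are positive and the following holds at each $x\in X$: the differences between one active $v_k$ and the other active ones, together with the normals of the facets of $X$ containing $x$, are linearly independent. A dependence forces an affine equation on the biases. For fixed positive weights, $f$ is therefore generic for all biases outside finitely many hyperplanes.

**Theorem 16 (Precise Monotone Convex).** Let $f$ be a monotone convex CPWL function that is bivariate or generic. The following are equivalent: $f$ is IBP-expressible; $f$ is $\Delta$-expressible; $\beta(f)=0$; $f$ is supermodular.

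## 6 Conclusion

We determined, for every CPWL function, the error per unit width that no encoding can avoid under the triangle relaxation. It is controlled by the variation of the function, equals $1-1/d$ for the maximum, and vanishes for monotone convex functions exactly when they are supermodular. From dimension three on, it has sources that no pair of adjacent pieces reveals.

Our general construction treats the two bounds separately. It yields a network with two outputs, both equal to $f$, one for each bound. We do not know when a single output can be optimal for both, when the infimum is attained in general, or whether Theorem 16 needs genericity for $d\ge3$.

## A Deferred Proofs on General Functions

We use three classical results.

- A CPWL function on a box is a finite maximum of finite minima of affine functions (Ovchinnikov, 2002). In particular, it has an encoding.
- For a function on a product of two convex subsets of Euclidean spaces that is affine in each argument, the infimum over one set and the maximum over the other commute if the latter is compact (Sion, 1958).
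- If polyhedra $\tau_1,\dots,\tau_k$ have nonempty intersection $\sigma$, then $\operatorname{dist}(x,\sigma)\le C\max_i\operatorname{dist}(x,\tau_i)$ for some constant $C$ (Hoffman, 1952).

**Proof of Lemma 8.** Write $g=\max_k\min_j\ell_{kj}$ with $\ell_{kj}$ affine. By (R2) and (R3), each network $\operatorname{ReLU}(\min_j\ell_{kj})$ has upper bound at most $\max_Bg^+$. The pointwise maximum of these networks is $g^+$. Combine them one at a time by Lemma 7, with $n$ so large that the product of the factors $n/(n-3)$ is at most $1+\eta$. ∎

For $p\in X$, let $T$ be the tangent cone of $X$ at $p$. It is a product of lines and half-lines. The directional derivative $g(x)=f'(p;x)$ is piecewise linear and positively homogeneous on $T$, and $f(p+x)=f(p)+g(x)$ for all small $x\in T$.

**Lemma 17 (Affine Part).** Assume (1). Let $L\subseteq T$ be a linear subspace with $g(x+s)=g(x)+g(s)$ for all $x\in T$ and $s\in L$. Then every box $B\subset T$ satisfies
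$$\inf_\mu\Big[\max_B\mu+\max_B(g-\mu)^+\Big]\le\max_Bg+b\,w(B)+c\operatorname{osc}_Bg,\tag{3}$$
where $\mu$ ranges over the linear functions that agree with $g$ on $L$. The infimum is attained if $B$ has nonempty interior.

*Proof.* The left side is monotone in $B$ and the right side is continuous in $B$. Hence we may assume that $B$ has nonempty interior. The bracket is at least $\operatorname{osc}_B\mu+\min_Bg$, which tends to infinity with $\|\mu\|$. This gives attainment.

Let $K$ be the convex hull of the origin and the points $(1,x,g(x))$ for $x\in B$. The bracket equals
$$\max\{t+\mu(y-m):\ y\in B,\ (\lambda,m,t)\in K\}.$$
Exchange the infimum and the maximum. The infimum over $\mu$ is $-\infty$ unless $y-m\in L$. The left side of (3) is therefore
$$\max\{t+g(y-m):\ y\in B,\ (\lambda,m,t)\in K,\ y-m\in L\}.$$
The feasible set is convex, and the objective is linear on it. It contains a point with $\lambda<1$: take $y=m=\lambda o$ and $t=\lambda g(o)$, where $o$ is the center of $B$ and $\lambda$ is close to $1$. Feasible points with $\lambda<1$ are thus dense.

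For such a point, put $s=(y-m)/(1-\lambda)\in L$. The objective is $t+(1-\lambda)g(s)$. This is a convex combination of values of $g$ on $B\cup\{s\}$, and the corresponding points have mean $y\in B$. Moreover, $g$ is affine on every segment in $T$ that starts at $s$. So $(p+\delta s,\ p+\delta B)$ is an apex pair of $f$ for small $\delta>0$. Apply (1) to this pair, subtract $f(p)$ and divide by $\delta$. ∎

**Proof of Theorem 9.** We proceed in three steps. Fix a polyhedral complex for $f$. For each cell $\sigma$, choose a point $p_\sigma$ in its relative interior. Let $T_\sigma$ and $g_\sigma$ be the tangent cone and directional derivative there, and let $L_\sigma$ be the direction space of $\sigma$. Every cell containing $p_\sigma$ contains $\sigma$, so Lemma 17 applies with $L=L_\sigma$.

*First – Small Boxes.* By compactness, there is $r_0>0$ such that the cells meeting any one box of width below $r_0$ have a common point. Let $B$ have width $r\in(0,r_0)$, and let the cell $\sigma$ be the intersection of the cells meeting $B$. By Hoffman's bound, some $q\in\sigma$ satisfies $B\subseteq q+[-Cr,Cr]^d$, where $C$ depends only on the complex. Each point of $B$ lies in a cell containing $\sigma$. Hence
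$$\tilde B:=(B-q)/r\subseteq T_\sigma\cap[-C,C]^d,\qquad f(x)=f(q)+g_\sigma(x-q)\quad(x\in B).$$

*Second – Finitely Many Affine Parts.* For each $\sigma$, the boxes of width $1$ in $T_\sigma\cap[-C,C]^d$ form a compact set. For each such box, Lemma 17 gives a $\mu$ whose bracket is strictly below the right side of (3) plus $\varepsilon/2$. This is an open condition on the box, so finitely many $\mu$ suffice.

Let $\mathcal A$ consist of the resulting functions $a(x)=f(p_\sigma)+\mu(x-p_\sigma)$, over all $\sigma$, and the constant $\min_Xf$. Since $\mu=g_\sigma$ on $L_\sigma$, we also have $a(x)=f(q)+\mu(x-q)$ for every $q\in\sigma$. Scaling back from $\tilde B$, we find for each box of width in $(0,r_0)$ some $a\in\mathcal A$ with
$$\max_Ba+\max_B(f-a)^+\le\max_Bf+(b+\tfrac\varepsilon2)\,w(B)+c\operatorname{osc}_Bf,\qquad\max_B(f-a)^+\le C'w(B).\tag{4}$$
Here $C'>0$ bounds the finitely many functions $g_\sigma-\mu$ on $T_\sigma\cap[-C,C]^d$. Enlarge $C'$ to be at least $\operatorname{osc}_Xf/r_0$. Then boxes of width at least $r_0$ satisfy (4) with $a=\min_Xf$.

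*Third – The Network.* For $a\in\mathcal A$, let $H_a$ be the network of Lemma 8 for $f-a$, with $\eta=\varepsilon/(2C')$. Let $h_0$ be any encoding of $f$, and set
$$h=\min\Big(h_0,\ \min_{a\in\mathcal A}(a+H_a)\Big).$$
Each $a+H_a$ is at least $f$, so $h$ encodes $f$. By (R1) and (R2),
$$\overline h(B)\le\max_Ba+(1+\eta)\max_B(f-a)^+\quad\text{for every }a\in\mathcal A.$$
Now (4) proves the claim for $w(B)>0$. On a single point, the analysis is exact. ∎

## B Deferred Proofs on Functions with Zero Barrier

### B.1 Convex Functions

**Proof of Theorem 12.** *Necessity.* Let $\beta(f)=0$, so that (1) holds with $b=c=0$. Fix $p\in\operatorname{int}X$ and put $P=\partial f(p)$. Then $g(x)=\max_{v\in P}v\cdot x$. Let $L$ be the space of directions $s$ for which $v\cdot s$ is constant on $P$. The admissible $\mu$ in Lemma 17 are then the points of $\operatorname{aff}P$. For the box $y+[-1,1]^d$, the lemma gives $\mu\in\operatorname{aff}P$ with
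$$\|\mu\|_1+\max_{v\in P}\big(v\cdot y+\|v-\mu\|_1\big)\le\max_{v\in P}\big(v\cdot y+\|v\|_1\big).$$
Every vertex $v$ attaining the right side therefore satisfies $\|\mu\|_1+\|v-\mu\|_1\le\|v\|_1$, that is, $\mu\sqsubseteq v$. The same relation holds on the convex hull $Q_y$ of these vertices. There are finitely many distinct $Q_y$. They cover $P$, since they are the projections of the upper faces of $\operatorname{conv}\{(v,\|v\|_1):v\text{ a vertex of }P\}$.

For $\omega\in(0,\infty)^d$, let $u(\omega)$ minimize $\sum_i\omega_iv_i^2$ on $P$. Suppose first that $u=u(\omega)$ lies in the relative interior of $P$. Then $u$ is also the unique minimizer on $\operatorname{aff}P$. If $u\in Q_y$, the corresponding $\mu$ satisfies $\mu\sqsubseteq u$, so $\mu=u$. The sets $Q_y$ containing $u$ cover a neighborhood of $u$ in $P$. Thus $u_i(v_i-u_i)\ge0$ for all $v\in P$ near $u$, and by convexity for all $v\in P$. So $u$ is least.

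In general, $u(\omega)$ lies in the relative interior of some face of $P$. That face is the subdifferential at a nearby point, so $u(\omega)$ is its least element by the previous paragraph. The continuous map $\omega\mapsto u(\omega)$ thus takes finitely many values, and hence equals a constant $u$. Optimality gives $\sum_i\omega_iu_i(v_i-u_i)\ge0$ for all $v\in P$ and all positive $\omega$. So each $u_i(v_i-u_i)$ is nonnegative.

*Sufficiency.* Let $\mu(x)$ be the least element of $\partial f(x)$. We must show $\Gamma(p,B)\le\max_Bf$ for every apex pair.

We may assume $B\subset\operatorname{int}X$. Indeed, a small weight on the center moves the mean of a feasible combination into $\operatorname{int}B$. The box and the points in it can then be shrunk slightly toward the center, which changes the value arbitrarily little. By scaling, we may further replace $B$ by $B_{1/2}$. Then $f$ is affine on $[p,2y-p]$ for every $y\in B$.

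We claim that some $y\in B$ satisfies $\mu(y)\sqsubseteq\mu(x)$ for all $x\in B$. Fix $x\in B$. The points of $B$ that have a subgradient $v\sqsubseteq\mu(x)$ form a nonempty compact set. Let $y$ minimize $f$ on this set, so that $\mu(y)\sqsubseteq\mu(x)$.

If $\mu_i(y)>0$, leastness gives $f(y-te_i)=f(y)-t\mu_i(y)$ for small $t>0$. Hence $\mu(y)$ is still a subgradient at $y-te_i$. By the choice of $y$, this point is outside $B$, so $y_i$ is at its lower limit. Similarly, $y_i$ is at its upper limit if $\mu_i(y)<0$. Thus $y$ minimizes the linear function $\mu(y)$ on $B$, and therefore also minimizes $f$ on $B$.

If $y'$ arises in the same way from another starting point, then
$$f(y)=f(y')\ge f(y)+\mu(y)\cdot(y'-y)\ge f(y).$$
So $\mu(y)\in\partial f(y')$, and $\mu(y')\sqsubseteq\mu(y)$. By symmetry they are equal, which proves the claim.

Put $a(x)=f(y)+\mu(y)\cdot(x-y)$. On $B$, the function $f-a$ is nondecreasing in each coordinate in which $a$ increases, and nonincreasing in each coordinate in which $a$ decreases. The two functions therefore have a common maximizer on $B$. Also, $f-a$ is nonnegative and affine on $[p,2y-p]$ and vanishes at the midpoint, so it vanishes at $p$. Consequently,
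$$\Gamma(p,B)\le\max_Ba+\max_B(f-a)=\max_Bf.\qquad∎$$

**Proof of Corollary 13.** All subgradients at interior points are nonnegative, so $\sqsubseteq$ is the coordinatewise order on them. A crease thus passes the test exactly when its two gradients are comparable. By Theorem 12, $\beta(f)=0$ implies that all creases pass.

Conversely, suppose they all pass. Each edge of $\partial f(x)$ joins the two gradients of a crease. At a vertex minimizing $\sum_iv_i$, all outgoing edge directions are therefore nonnegative. This vertex is least, so $\beta(f)=0$.

Finally, supermodularity is equivalent to the increments in each coordinate being nondecreasing in every other coordinate (Topkis, 1978). Let $\pm\nu$ be the difference of the gradients at a crease. By convexity, crossing it in direction $e_j$ changes $\partial_if$ by $\operatorname{sign}(\nu_j)\nu_i$. Thus $f$ is supermodular exactly when no such $\nu$ has entries of opposite signs. ∎

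### B.2 Bivariate Functions

**Proof of Theorem 14.** Restricting the domain cannot increase $\beta$. On a small box around a relative interior point of a convex crease, $f$ is convex. Necessity follows from Theorem 12.

For the converse, let $d=2$ and let $(p,B)$ be an apex pair. Translate so that $p=0$ and $f(p)=0$. If $\max_Bf\ge0$, then $\Gamma(p,B)\le\max_Bf$ is immediate. Otherwise $0\notin B$, and $D=-f$ extends from $B$ to a homogeneous function on the cone $C$ spanned by $B$, positive away from $0$.

It suffices to find a convex homogeneous $\hat D\le D$ on $C$ with $\min_B\hat D=\min_BD$. Jensen's inequality then gives
$$\sum_i\lambda_iD(x^i)\ge\hat D\Big(\sum_i\lambda_ix^i\Big)\ge\min_BD$$
for every feasible combination.

Reflecting and swapping coordinates preserves the test. So assume $B=[l_1,u_1]\times[l_2,u_2]$ with $l_1>0$ and $u_2>0$. If $l_2\le0$, the left edge $E$ of $B$ spans $C$, and $\hat D=(x_1/l_1)\min_ED$ works.

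Now let $l_2>0$. Order the linear sectors of $D$ by increasing $x_2/x_1$. Each gradient $(\alpha,\gamma)$ has a positive entry. Give it type I if $\gamma\le0$, type II if $\alpha,\gamma>0$, and type III if $\alpha\le0$. Across a ray of slope $t>0$, the gradient changes by $\kappa(-t,1)$.

- If $\kappa>0$, then $D$ is convex there, and the type cannot decrease.
- If $\kappa<0$, then $f$ has a convex crease, so the gradient segment of $D$ has a least element. Both coordinates vary along the segment, so a least element in its relative interior would be $0$. This is impossible because $D>0$ on the ray. If the earlier gradient is least, it has $\gamma\le0$, and both sectors have type I. If the later one is least, it has $\alpha\le0$, and both have type III.

The three types therefore occupy consecutive, possibly empty cones $C_{\rm I},C_{\rm II},C_{\rm III}$, and $D$ is convex on $C_{\rm II}$. Define $\hat D$ as follows:

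- On $C_{\rm I}$, it is the multiple of $x_1$ that agrees with $D$ on the last ray of $C_{\rm I}$.
- On $C_{\rm II}$, it equals $D$.
- On $C_{\rm III}$, it is the multiple of $x_2$ that agrees with $D$ on the first ray of $C_{\rm III}$.

The signs defining types I and III give $\hat D\le D$. The function $\hat D$ is continuous and monotone. It is convex, since $\kappa>0$ at the junctions between the cones. Its minimum on $B$ is attained at $l=(l_1,l_2)$.

If $l\in C_{\rm II}$, then $\hat D(l)=D(l)$. If $l\in C_{\rm I}$, move upward to the last ray of $C_{\rm I}$. This stays in $B$, because the top left corner of $B$ spans the last ray of $C$. Along the way $\hat D$ is constant, and at the end it equals $D$. If $l\in C_{\rm III}$, move to the right instead. In each case, $\min_B\hat D=\min_BD$. ∎

### B.3 Obstructions beyond the Maximum

**Proof of Theorem 15.** *The convex function.* The segment between any two gradients of $f_C$ has its midpoint, a standard unit vector, as least element. At an interior point of the diagonal, the subdifferential is the triangle spanned by all three gradients. Each coordinate vanishes somewhere on it, so a least element would be $0$. But all its points have coordinate sum $1$. Theorem 12 gives $\beta(f_C)>0$.

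*The monotone function.* Clearly $f_M$ is nondecreasing in $x$ and $y$. For the variable $z$, consider a point with $z>0$ off the planes listed below, and put $t=\min(-x,-y)/z$. The $k$-th summand of $-f_M$ has $z$-derivative $2$ if $t>k$, and at most $0$ if $t<k$. If $k-1<t<k$, this derivative is at most $2-k$. The last term has derivative at most $0$, and exactly $-16$ if $t>8$. Hence
$$-\partial_zf_M\le\begin{cases}0,&t<5,\\ 2(j-5)+2-j=j-8,&j-1<t<j,\ j\in\{6,7,8\},\\ 8-16,&t>8.\end{cases}$$
So $f_M$ is monotone. Its creases lie in planes of the forms $x+jz=0$, $y+jz=0$ and $x+y+jz=0$ with integers $1\le j\le16$. These have nonnegative normals. Adjacent gradients are therefore comparable, and every crease passes the test.

By homogeneity, the origin is an apex of every box with nonempty interior, and we may compute with a scaled copy of a box in the domain. On $B=[-11,-5]^2\times[0,1]$, the maximum is $f_M(-5,-5,1)=-2$. Put weight $5/16$ on each of $(-5,-11,1)$ and $(-11,-5,1)$, where $f_M=-3$, and weight $3/8$ on the origin. The mean is $(-5,-5,5/8)\in B$, and the value is $-15/8>-2$. Theorem 5 gives $\beta(f_M)>0$. ∎

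### B.4 Precise Analysis

Let $\mathcal M$ be the class of functions built from coordinates and constants by nonnegative combinations and by the operations
$$\max(t,c)=c+\operatorname{ReLU}(t-c),\qquad\min(t,c)=c-\operatorname{ReLU}(c-t)$$
with constant $c$. By induction, IBP returns $[h(l),h(u)]$ for such a network $h$ on a box $[l,u]$. So every function in $\mathcal M$ is IBP-expressible. The class is closed under composition. It contains all monotone univariate CPWL functions, as they are nonnegative combinations of clips plus a constant (Baader et al., 2024).

Put $s(x)=\sum_ix_i$. Call a box *good* if, for some $\eta>0$, the function $f-\eta s$ agrees on it with a member of $\mathcal M$.

**Lemma 18 (Gluing).** Let $Y$ be a box, and let $a<b$ lie in the range of $x_i$ on $Y$. If $Y\cap\{x_i\le b\}$ and $Y\cap\{x_i\ge a\}$ are good, then so is $Y$.

*Proof.* Choose $\eta>0$ with $f-2\eta s\in\mathcal M$ on both parts. Set
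$$g=f-\eta s,\qquad\tau=\eta\,(\operatorname{clip}(x_i,a,b)-a),\qquad\delta=\eta(b-a),\qquad e=g-\tau.$$
Since $\eta s-\tau\in\mathcal M$, we have $e\in\mathcal M$ on both parts. In particular, $e$ is monotone on $Y$. Obtain $A$ and $A'$ from $e$ by replacing $x_i$ with $\min(x_i,b)$ and $\max(x_i,a)$, respectively. Both belong to $\mathcal M$ on $Y$, and $A\le e\le A'$.

For a level $t$, put $\gamma=t-\delta/2$ and
$$G=\max(A,\gamma)+\min(A',\gamma)-\gamma+\tau\in\mathcal M.$$

- If $a\le x_i\le b$, then $A=A'=e$, so $G=g$.
- If $x_i<a$, then $\tau=0$ and $A=e$. Either $e\ge\gamma$ and $G=g$, or both $G$ and $g$ are at most $\gamma<t$.
- If $x_i>b$, then $\tau=\delta$ and $A'=e$. Either $e\le\gamma$ and $G=g$, or both $G$ and $g$ are at least $t+\delta/2$.

Thus $\operatorname{clip}(g,t,t+\delta/2)=\operatorname{clip}(G,t,t+\delta/2)\in\mathcal M$. Summing over consecutive levels that cover the range of $g$ recovers $g$ up to a constant. ∎

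**Proof of Theorem 16.** Each of the first three conditions implies the next, by the definitions and Corollary 13. It remains to show that a supermodular $f$ lies in $\mathcal M$.

*Bivariate functions.* Write $X=[a,b]\times I$. Let $0\le\alpha_0<\dots<\alpha_K$ be the $x$-slopes of the pieces of $f(x,y)$. Convexity in $x$ gives
$$f(x,y)=f(a,y)+\alpha_0(x-a)+\sum_{k=1}^K(\alpha_k-\alpha_{k-1})\operatorname{ReLU}(x-\theta_k(y)),$$
where $\theta_k(y)\in[a,b]$ separates the slopes at most $\alpha_{k-1}$ from those at least $\alpha_k$.

The functions $\phi_k(y)=\min_x(f(x,y)-\alpha_kx)$ are CPWL. The minima defining $\phi_{k-1}$ and $\phi_k$ are both attained at $\theta_k(y)$. Hence $\theta_k=(\phi_{k-1}-\phi_k)/(\alpha_k-\alpha_{k-1})$ is CPWL as well. By supermodularity, it is nonincreasing. So $-\theta_k$ and $f(a,\cdot)$ lie in $\mathcal M$, and therefore so does $f$.

*Generic functions.* Fix $x\in X$. By linear independence, any two pieces active at $x$ can be made the only active ones by a small move into $\operatorname{int}X$. They thus share a crease, and their gradients are comparable by Corollary 13. Order the active pieces $\ell_1,\dots,\ell_n$ by increasing gradient. Near $x$,
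$$f=\ell_1+\operatorname{ReLU}\big(\ell_2-\ell_1+\operatorname{ReLU}(\ell_3-\ell_2+\cdots)\big).$$
All differences $\ell_{k+1}-\ell_k$ are monotone, and $\ell_1$ has a strictly positive gradient. So a box neighborhood of $x$ in $X$ is good. By compactness, all sufficiently small boxes are good. Lemma 18 lets us enlarge the permitted side length in any one coordinate by a factor of $3/2$. After finitely many such steps, $X$ is good, and hence $f\in\mathcal M$. ∎
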